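# How large must a periodic coarse space be for indefinite Helmholtz problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for two-level Helmholtz preconditioners give sufficient conditions on the coarse space. We prove necessary ones, for worst-case data and linear finite elements on a uniform mesh that resolves the wave, in dimension $d\ge2$. On a cubic block of subdomains the medium is assumed homogeneous and lossless, and the method translation invariant. The local solvers, the Krylov method and the boundary conditions are otherwise arbitrary.

Let $H$ be the subdomain size, $h$ the mesh size, $n$ the number of coarse unknowns per subdomain and $r$ the range of the coarse stencil. If $nr<(H/h)^{d-1}$, the iteration count grows at least linearly with the width of the block. Suppose next that the coarse space is independent of the wavenumber, as it is when built from the symmetric positive definite (SPD) diffusion operator. Then the same growth occurs at all but finitely many wavenumbers, unless $n\ge(H/h)^d$.

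For such spaces we also prove a sharp transition at the Weyl number, on the unit cube with $\log k\ll kH\le k^{o(1)}$, $kh\to0$ and bounded range. With a fixed fraction fewer functions, $k^{1-o(1)}$ iterations are needed at a positive proportion of the wavenumbers below $k$. With a fixed fraction more, local SPD eigenfunctions give bounded iteration counts at all but a vanishing proportion.

## 1. Introduction

We study two-level iterative solvers for the Helmholtz equation

$$-\nabla\cdot(A\nabla u)-\kappa^2u=f\quad\text{in }\Omega\subset\mathbb R^d,\qquad d\ge2,\tag{1.1}$$

at wavenumbers $0<\kappa\le k$, discretised by linear finite elements of size $h$. The domain is divided into subdomains of size $H$. Each contributes $n$ unknowns to a coarse problem, which is solved exactly. We ask how small $n$ can be.

**Two-level methods and coarse spaces.** For SPD problems the GenEO coarse space [2] gives iteration counts independent of the number of subdomains. The $\Delta$-GenEO method [3] applies the same wavenumber-independent space to (1.1). Dolean, Fry and Langer [1] insert a $k$-dependent SPD weight, obtaining $\Delta_k$-GenEO. They prove robust convergence if $H\lesssim k^{-1}$ and the eigenvalue threshold satisfies $\tau\gtrsim(1+C_{\rm stab})^2k^2$, where $C_{\rm stab}$ is the stability constant of (1.1).

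They also ask how far SPD constructions can go before the indefinite operator has to enter the coarse space, and their experiments suggest an inherent limit. A sufficient condition cannot decide this. One needs lower bounds on the iteration count that do not depend on a particular local solver.

**Contributions.** Our lower bounds concern worst-case data on a uniform mesh with $kh$ small. They assume a block of $(2L+1)^d$ subdomains on which $A=I$ and the method is translation invariant, with stencils reaching $r$ subdomains. This is the usual setting of a weak scaling test. Without a coarse space, at least of order $L$ iterations are needed there.

- *Arbitrary coarse spaces* (Theorem 3.1). If $nr<(H/h)^{d-1}$, at least $cL$ iterations are still needed. The threshold is sharp up to the factor $d$ when $r=1$.
- *Wavenumber-independent coarse spaces* (Theorem 3.2). The threshold rises to $n=(H/h)^d$, the size of the fine space, at all but finitely many wavenumbers.
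- *The Weyl number* (Theorem 3.3). Let $W_k\approx v_d(kH/2\pi)^d$, where $v_d$ is the volume of the unit ball. A wavenumber-independent space can beat the count $L/\mathrm{poly}(nr/\varepsilon)$ on a proportion at most $n/W_k+\varepsilon$ of the wavenumbers below $k$.
- *Sharpness* (Theorem 3.4 and Corollary 3.5). For the Dirichlet problem on the unit cube, with $\log k\ll kH\le k^{o(1)}$ and $kh\to0$, any fixed ratio $n/W_k>1$ suffices for bounded iteration counts at most wavenumbers.

An exact coarse solve normally spreads information over the whole domain, so the usual argument for one-level methods does not apply. We construct a right-hand side for which every coarse solve in the iteration has compact support, and which is strongly correlated with a plane wave. That correlation is conserved until the iterates leave the block.

**Relation to earlier work.** Wavenumber-explicit convergence is known for spectral coarse spaces built from the indefinite operator [4, 5] and for polynomial ones [6, 7, 8]. These results are sufficient conditions, and [8] gives numerical evidence that its condition is sharp.

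Babuška and Sauter [9] showed that a fixed stencil cannot remove the pollution effect in two dimensions, because the zero set of its symbol is not a circle. Theorem 3.1 is an analogue for solvers, and its algebraic step follows their idea. Dispersion mismatch is also a well-known cause of two-grid failure in Fourier analyses of specific cycles [10, 11, 12]. The link between divisibility of symbols and compactly supported solutions is standard for periodic operators [13].

Rank obstructions are known for approximating the Green function [14], and for contraction of one two-grid cycle with a standard smoother [15]. We know of no earlier lower bound on iteration counts that covers arbitrary periodic coarse spaces, local solvers and Krylov methods together.

Our upper bound uses local eigenfunctions, as do [16, 17]. Its proof combines a cut-off argument of the kind used in [18], the decay of matrix functions [19], and deflated conjugate gradients [20].

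Section 2 fixes the framework. Section 3 states the results and develops the tools, and Section 4 completes the proofs. Section 5 returns to the GenEO family.

## 2. Functional framework and discretisation

Let $V^h$ be the space of complex, continuous, piecewise linear functions on a simplicial mesh. Set

$$a(u,v)=\int_\Omega A\nabla u\cdot\nabla\bar v,\qquad b_\kappa(u,v)=a(u,v)-\kappa^2(u,v),\qquad (u,v)_{1,k}=a(u,v)+k^2(u,v).$$

In terms of the stiffness and mass matrices, the last two forms have the matrices $\mathbf B_\kappa=\mathbf A-\kappa^2\mathbf S$ and $\mathbf D=\mathbf A+k^2\mathbf S$. We solve $\mathbf B_\kappa\mathbf u=\mathbf f$ and measure residuals in the dual norm

$$\|\mathbf f\|_*=\sup_{\mathbf v\ne0}\frac{|\langle\mathbf f,\mathbf v\rangle|}{\|\mathbf v\|_{\mathbf D}},\qquad \|\mathbf v\|_{\mathbf D}^2=\langle\mathbf D\mathbf v,\mathbf v\rangle,$$

where $\langle\cdot,\cdot\rangle$ is the Euclidean product. Constants $c,C>0$ depend only on $d$ unless stated otherwise.

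### 2.1. The uniform mesh

Consider the Kuhn triangulation of $\mathbb R^d$ with vertices $h\mathbb Z^d$. For $d=2$ this consists of squares cut by parallel diagonals. If $A=I$, the plane wave $\varphi_\xi(x)=e^{i\xi\cdot x}$, $x\in h\mathbb Z^d$, is an eigenvector of $\mathbf A$ and $\mathbf S$ with eigenvalues

$$\hat a(\xi)=4h^{d-2}\sum_{i=1}^d\sin^2(h\xi_i/2),\qquad \hat s(\xi)=h^ds_1(h\xi).$$

Here $s_1$ is an even trigonometric polynomial with $c\le s_1\le s_1(0)=1$. The dispersion relation

$$\mu(\xi)=\hat a(\xi)/\hat s(\xi)=h^{-2}\mu_1(h\xi)$$

is real analytic. It satisfies $\mu_1(\eta)=|\eta|^2+O(|\eta|^4)$, and $\mu_1(\eta)\ge4|\eta|^2/\pi^2$ on $[-\pi,\pi]^d$.

Fix $c_0=c_0(d)\le\frac12$ such that $\nabla^2\mu_1\ge I$ for $|\eta|\le2c_0$. If $\kappa\le k\le c_0/h$, then

$$\mathcal K_\kappa=\{\xi\in[-\pi/h,\pi/h]^d:\mu(\xi)\le\kappa^2\}$$

is a strictly convex body in the ball $|\xi|\le2k$, and $\nabla^2\mu\ge I$ on that ball. The boundary $\Sigma_\kappa$ of $\mathcal K_\kappa$ is a connected analytic hypersurface.

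Write $|X|_H=(H/2\pi)^d|X|$, where $|X|$ is outer Lebesgue measure. The *Weyl measure* of a set $Z\subset(0,k]$ is

$$W(Z)=\big|\{\xi\in\mathcal K_k:\sqrt{\mu(\xi)}\in Z\}\big|_H .$$

The *Weyl number* per subdomain is

$$W_k=|\mathcal K_k|_H=v_d(kH/2\pi)^d\,(1+O(k^2h^2)),$$

and $c(kH)^d\le W_k\le C(kH)^d$. Proportions of wavenumbers always refer to $W(Z)/W_k$.

### 2.2. Domain decomposition framework

Let $H=qh$ with $q\in\mathbb N$. The *cell* $j\in\mathbb Z^d$ consists of the nodes $Hj+h\{0,\dots,q-1\}^d$. A fine vector is a sequence $(\mathbf v_j)$ in $\mathbb C^{q^d}$, and a coarse vector is a sequence in $\mathbb C^n$. A *periodic operator of range $r$* between such sequences, and its symbol, have the form

$$(\mathbf X\mathbf v)_j=\sum_{|l|_\infty\le r}X_l\mathbf v_{j-l},\qquad X(\vartheta)=\sum_lX_le^{-il\cdot\vartheta}.$$

A scalar trigonometric polynomial acts on fine and coarse vectors by the same formula, and commutes with all periodic operators. Its *degree* means its largest degree in any one variable. Put $Q_\rho=\{j:|j|_\infty\le\rho\}$.

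**Assumption 2.1 (Homogeneous block).** Let $kh\le c_0$ and let $n,r,L\ge1$ be integers. The fine unknowns include the nodes of the cells in $Q_L$, and the coarse unknowns include $n$ unknowns for each of these cells. On vectors supported in $Q_{L-r}$, the matrices $\mathbf B_\kappa$ and $\mathbf D$ act as in Section 2.1. The matrix $\mathbf D$ is Hermitian positive definite.

Nothing else is assumed outside the block. Heterogeneities, obstacles, impedance conditions and absorbing layers are all allowed there.

**Definition 2.2 (Two-level computations).** A matrix is *local* if, on vectors supported in $Q_{L-r}$, it agrees with a periodic operator of range $r$. Fix a local coarse matrix $\mathbf B_0$.

An *$m$-step computation* starts from $\mathbf v^0=\mathbf f$. For $s=1,\dots,m$ it obtains $\mathbf v^s$ by applying, to a linear combination of the earlier vectors, either

- a local matrix, or
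- a matrix $\mathbf E\mathbf B_0^{-1}\mathbf R$ with $\mathbf E$ and $\mathbf R$ local.

Its output $\mathbf x$ is a linear combination of $\mathbf v^0,\dots,\mathbf v^m$. The scalars and the local matrices may depend on $s$, $\kappa$, $L$ and $\mathbf f$.

Let $\mathrm{It}(\kappa)$ be the least $m\ge1$ such that, for every $\mathbf f$, some $m$-step computation achieves

$$\|\mathbf f-\mathbf B_\kappa\mathbf x\|_*\le\tfrac12\|\mathbf f\|_* .$$

Set $\mathrm{It}(\kappa)=\infty$ if there is no such $m$, or if the coarse problem is singular.

One iteration of GMRES with an additive, restricted, hybrid or deflated two-level Schwarz preconditioner takes a bounded number of steps. This includes left, right and flexible preconditioning, with any transmission conditions. Local matrices need not satisfy any stability bound.

**Definition 2.3.** The coarse problem is *wavenumber independent* if $\mathbf B_0=\mathbf A_0-\kappa^2\mathbf S_0$, with $\mathbf A_0$ and $\mathbf S_0$ local and independent of $\kappa$.

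The main example is the Galerkin matrix of a fixed coarse space which, on the block, is spanned by the translates of $n$ compactly supported functions. Remark 3.7 covers linearly dependent translates.

### 2.3. An SPD coarse space

The upper bound needs no periodicity. Let $\Omega$ be a bounded polyhedral domain with homogeneous Dirichlet conditions. Let $A$ be measurable, real and symmetric, with $I\le A\le a_{\max}I$. Let the mesh be shape regular, with element diameters at most $h\le1/k$ in the maximum norm.

Fix $0<\varepsilon\le\frac12$ and $y\in\mathbb R^d$, and put

$$\Omega_j'=y+Hj+[0,H]^d,\qquad \Omega_j=\{x:\operatorname{dist}_\infty(x,\Omega_j')\le\varepsilon H\}.$$

Let $N$ be the number of cubes $\Omega_j$ that meet $\Omega$. Let $V_j\subset V^h$ be spanned by the nodal basis functions supported in $\Omega_j$.

**Definition 2.4.** The coarse space $V_0$ is spanned by the solutions $\psi\in V_j$, for all $j$, of

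$$a(\psi,v)=\lambda(\psi,v)\quad\text{for all }v\in V_j,\qquad \lambda\le(1+\varepsilon)^2k^2 .$$

The same space is used for every $\kappa\le k$. Define $\mathcal B$ on $V^h$ by $(\mathcal Bu,v)_{1,k}=b_\kappa(u,v)$. Its eigenvalues are $(\lambda-\kappa^2)/(\lambda+k^2)\in(-1,1)$, where $\lambda$ runs over the eigenvalues of $a$ on $V^h$. Their smallest modulus $\gamma(\kappa)$ is the discrete inf-sup constant.

Let $P=\sum_jP_j$, where $P_j$ is the $(\cdot,\cdot)_{1,k}$-orthogonal projection onto $V_j$. Let $T_0$ be the $b_\kappa$-Galerkin projection onto $V_0$, and let $u$ be the discrete solution. *Deflated conjugate gradients* starts from $u_0=T_0u$ and iterates on $\ker T_0$, with inner product $b_\kappa$ and preconditioned operator

$$T=(I-T_0)P\mathcal B .$$

Each iteration needs one SPD solve per subdomain and one coarse solve.

## 3. Statement of the main results and theoretical tools

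**Theorem 3.1 (Arbitrary coarse problems).** Under Assumption 2.1, if $nr<(H/h)^{d-1}$, then

$$\mathrm{It}(k)\ge cL,$$

where $c>0$ depends only on $d$, $nr$ and $kH$.

The constant depends on neither $h$ nor the coarse matrix. Thus, if $kH$ is fixed, $L\sim k$ and $h/H\to0$, every periodic method with bounded $nr$ needs at least of order $k$ steps.

**Theorem 3.2 (Wavenumber-independent coarse problems).** Under Assumption 2.1, let the coarse problem be wavenumber independent, with $n<(H/h)^d$. Fix $h$, $H$, $k$ and the symbols of $\mathbf A_0$ and $\mathbf S_0$. Then, for all but finitely many $\kappa\in(0,k]$, there is $c(\kappa)>0$ such that $\mathrm{It}(\kappa)\ge c(\kappa)L$ for all $L$.

**Theorem 3.3 (The Weyl number is necessary).** Under Assumption 2.1, let the coarse problem be wavenumber independent, and let $0<\varepsilon<1$. There is $c=c(d)>0$ such that

$$W\Big(\Big\{\kappa\in(0,k]:\ \mathrm{It}(\kappa)\le\frac{c\,\varepsilon^8L}{(nr)^{4d+4}}\Big\}\Big)\le n+\varepsilon W_k .\tag{3.1}$$

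**Theorem 3.4 (Convergence close to the Weyl number).** In the setting of Section 2.3, each cube contributes at most

$$(1+\varepsilon)^d(1+2\varepsilon)^d\,v_d(kH/2\pi)^d$$

functions to $V_0$. For a suitable $y$, the dimension of $V_0$ is at most $(1+2\varepsilon)^d$ times the number of eigenvalues of $a$ on $V^h$ that do not exceed $(1+\varepsilon)^2k^2$.

Suppose that $\kappa\le k$, $\gamma(\kappa)>0$ and

$$\varepsilon^2kH\ge C\log\frac{N}{\varepsilon\gamma(\kappa)} .\tag{3.2}$$

Then $T_0$ is well defined, $b_\kappa$ is positive definite on $\ker T_0$, and the iterates of deflated conjugate gradients satisfy

$$\|\mathbf f-\mathbf B_\kappa\mathbf u_m\|_*\le\|u-u_m\|_{1,k}\le8\varepsilon^{-1}(1-c\varepsilon)^m\|\mathbf f\|_* .\tag{3.3}$$

Here $c$ and $C$ depend only on $d$, $a_{\max}$ and the shape regularity.

**Corollary 3.5 (Sharp transition).** Consider the Dirichlet problem on $(0,1)^d$ with $A=I$, the uniform mesh, $kh\le c_0$ and $1/H\in\mathbb N$. Take a central block with $L=\lfloor1/(4H)\rfloor$, and fix $r\ge2$ and $\theta>0$. Let $k\to\infty$ with $kH/\log k\to\infty$ and $kH=k^{o(1)}$.

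1. Let $\theta<1$. For every wavenumber-independent coarse problem with $n\le\theta W_k$, we have $\mathrm{It}(\kappa)\ge k^{1-o(1)}$ on a proportion at least $1-\theta-o(1)$ of $(0,k]$.
2. Let $\theta>1$ and $kh\to0$. There is a wavenumber-independent coarse space with $n\le\theta W_k$ for which $\mathrm{It}(\kappa)\le C(\theta,d)$ on a proportion $1-o(1)$ of $(0,k]$.
3. Let $kh$ be bounded below. There are coarse spaces depending on $\kappa$, with $n=O(W_k/(kH))$, for which $\mathrm{It}(\kappa)\le2$ at all but finitely many $\kappa$.

In this regime, and at a fixed number of points per wavelength, wavenumber independence therefore costs at least a factor of order $kH$ in the coarse dimension.

**Roadmap of the estimates.**

1. A suitable right-hand side confines the whole computation to the block (Section 3.1).
2. If the determinant of the coarse symbol is non-zero at one point of the dispersion surface, this forces stagnation (Section 3.2).
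3. Two counting arguments produce such points (Section 3.3).
4. Local eigenfunctions approximate global ones with exponential accuracy (Section 3.4).

### 3.1. Coarse solves with compact support

Let $F(\vartheta)=\det B_0(\vartheta)$. This is a trigonometric polynomial of degree at most $nr$.

**Lemma 3.6 (Confinement).** Let $\mathbf B_0$ be invertible.

(i) If $L\ge nr$, then $F\not\equiv0$.

(ii) Let $\mathbf f=F^m\mathbf y$, where $\mathbf y$ is supported in $Q_\rho$ and $\rho+m(n+1)r\le L-r$. Then the output of every $m$-step computation is supported in $Q_{\rho+m(n+1)r}$.

*Proof.* (i) If $F\equiv0$, Cramer's rule gives a non-zero null vector of $B_0(\vartheta)$ whose entries are, up to sign, zero or minors of order less than $n$. It is the symbol of a null vector of $\mathbf B_0$ supported in $Q_{(n-1)r}\subset Q_{L-r}$. This contradicts invertibility.

(ii) For $0\le s\le m$ define the linear spaces

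$$\mathcal M_s=\{F^{m-s}\mathbf w:\ \operatorname{supp}\mathbf w\subset Q_{\rho+s(n+1)r}\}.$$

They increase with $s$. Their elements are supported in $Q_{\rho+mnr+sr}\subset Q_{L-r}$, and $\mathbf f\in\mathcal M_0$.

Let $s<m$ and $\mathbf v=F^{m-s}\mathbf w\in\mathcal M_s$. A local matrix acts on $\mathbf v$ as a periodic operator $\mathbf X$, and

$$\mathbf X\mathbf v=F^{m-s-1}(F\mathbf X\mathbf w)\in\mathcal M_{s+1}.$$

For a coarse step, use the periodic operators to define

$$\mathbf z=F^{m-s-1}\operatorname{adj}(B_0)\,\mathbf R\mathbf w .$$

The adjugate has range $(n-1)r$, so $\mathbf z$ is supported in $Q_{\rho+mnr+sr}$. Hence $\mathbf B_0\mathbf z=\mathbf R\mathbf v$ holds for the actual coarse matrix. By invertibility, $\mathbf E\mathbf B_0^{-1}\mathbf R\mathbf v=\mathbf E\mathbf z$, and this vector lies in $\mathcal M_{s+1}$. By induction the output lies in $\mathcal M_m$. ∎

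**Remark 3.7 (Redundant generators).** A Galerkin correction depends only on the coarse space, so it also makes sense when the generators are dependent. In that case let $E_0(\vartheta)$ be the symbol of the prolongation. Let $E'$ be a maximal set of its columns that is independent over the field of fractions of the trigonometric polynomials.

Every column of $E_0$ has a non-zero multiple that is a combination of the columns of $E'$. Since there are no zero divisors, $E'^*\mathbf v=0$ implies $E_0^*\mathbf v=0$ for compactly supported $\mathbf v$. The vectors constructed in the proof above from $E'$ therefore satisfy all the Galerkin equations. If the Galerkin problem is uniquely solvable, Lemma 3.6 holds with $F=\det(E'^*B_\kappa E')$, and so do all our lower bounds.

### 3.2. Stagnation

We call a trigonometric polynomial $F$ *$\Gamma$-regular at $\vartheta_*$* if

$$F(\vartheta_*)\ne0\quad\text{and}\quad|\partial^\alpha F(\vartheta_*)|\le\Gamma^{|\alpha|}|F(\vartheta_*)|\quad\text{for all multi-indices }\alpha .$$

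By Bernstein's inequality, if $F$ has degree at most $p$ and $F(\vartheta_*)\ne0$, this holds with

$$\Gamma=p\,\|F\|_\infty/|F(\vartheta_*)| .\tag{3.4}$$

**Lemma 3.8 (A multiple of $F$ that peaks at $\vartheta_*$).** Let $F$ have degree at most $p$ and be $\Gamma$-regular at $\vartheta_*$. Put $M=\lceil8d\Gamma^2\rceil$. There is a trigonometric polynomial $\Phi$ of degree at most $p+M$ such that $\Psi=F\Phi$ satisfies $|\Psi|\le1=\Psi(\vartheta_*)$.

*Proof.* The function

$$J(t)=F(\vartheta_*+t)F(\vartheta_*-t)/F(\vartheta_*)^2$$

is entire and even. Leibniz's rule gives $|\partial^\alpha J(0)|\le(2\Gamma)^{|\alpha|}$. From the Taylor series,

$$|J(t)|\le\cosh(2\Gamma|t|_1)\le e^{2d\Gamma^2|t|^2}.$$

For $t\in[-\pi,\pi]^d$ we have $\prod_i\cos^{2M}(t_i/2)\le e^{-M|t|^2/4}$. We may therefore take $\Psi(\vartheta_*+t)=J(t)\prod_i\cos^{2M}(t_i/2)$. ∎

**Proposition 3.9 (One missed wave forces stagnation).** Under Assumption 2.1, suppose that $F=\det B_0$ is $\Gamma$-regular at $H\xi$ for some $\xi\in\Sigma_\kappa$. Then, with $c_1=c_1(d)>0$,

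$$\mathrm{It}(\kappa)>\frac{c_1L}{\Gamma^2+nr+(kH)^{-2}} .$$

*Proof.* We may assume that $\mathbf B_0$ is invertible. Let $m\ge1$ satisfy

$$m\big(\Gamma^2+nr+(kH)^{-2}\big)\le c_1L .$$

We construct one $\mathbf f$ for which no $m$-step computation halves the residual. Write $\varphi=\varphi_\xi$. On the lattice, $\mathbf B_\kappa\varphi=0$ and $\mathbf D\varphi=\hat d\varphi$, where $\hat d\ge ck^2h^d$.

*Step 1 (Cut-off waves).* For an integer $\rho\ge1$, let $\chi_\rho$ equal $1$ on the cells of $Q_\rho$ and vanish outside $Q_{\rho+1}$. Choose it with $0\le\chi_\rho\le1$ and Lipschitz constant at most $C/H$. The identity $2\chi(x)\chi(x')=\chi(x)^2+\chi(x')^2-(\chi(x)-\chi(x'))^2$ gives

$$\|\chi_\rho\varphi\|_{\mathbf D}^2=\hat d\sum_x\chi_\rho(x)^2-\frac12\sum_{x,x'}\mathbf D_{xx'}\,\varphi(x')\overline{\varphi(x)}\,\big(\chi_\rho(x)-\chi_\rho(x')\big)^2 .$$

The last sum has at most $Cq^d\rho^{d-1}$ non-zero terms, each of modulus at most $Ch^{d-2}(h/H)^2$. Since $1+(kH)^{-2}\le c_1L$, we obtain

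$$\|\chi_\rho\varphi\|_{\mathbf D}^2\le(1+Cc_1)\,\hat d\,q^d(2\rho+1)^d\qquad\text{for }\rho\ge\lfloor L/2\rfloor .\tag{3.5}$$

*Step 2 (The right-hand side).* Take $\rho=\lfloor L/2\rfloor$, and let $\Psi=F\Phi$ be given by Lemma 3.8 with $\vartheta_*=H\xi$. Set

$$\mathbf f=\mathbf D\Psi^m(\chi_\rho\varphi),\qquad \rho'=\rho+3+m\big(M+(2n+1)r\big)\le\rho+Cc_1L .$$

For small $c_1$ we have $\rho'+1\le L-r$. Moreover $\mathbf f=F^m\mathbf y$, where $\mathbf y=\mathbf D\Phi^m(\chi_\rho\varphi)$ is supported in $Q_{\rho+2+m(nr+M)}$. By Lemma 3.6, every output $\mathbf x$ is supported in $Q_{\rho'-1}$, and its residual is supported in $Q_{\rho'}$.

Both $\Psi$ and $\mathbf D$ are scalar Fourier multipliers on $h\mathbb Z^d$, and $|\Psi|\le1=\Psi(H\xi)$. Therefore

$$\|\mathbf f\|_*=\|\Psi^m(\chi_\rho\varphi)\|_{\mathbf D}\le\|\chi_\rho\varphi\|_{\mathbf D},\qquad\langle\mathbf f,\varphi\rangle=\hat d\sum_x\chi_\rho(x)\ge\hat d\,q^d(2\rho+1)^d .$$

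*Step 3 (A conserved quantity).* The lattice operator $\mathbf B_\kappa$ is Hermitian and annihilates $\varphi$, and $\mathbf x$ has compact support. Hence

$$\langle\mathbf f-\mathbf B_\kappa\mathbf x,\chi_{\rho'}\varphi\rangle=\langle\mathbf f-\mathbf B_\kappa\mathbf x,\varphi\rangle=\langle\mathbf f,\varphi\rangle .$$

Using (3.5) for $\rho$ and $\rho'$, we find

$$\frac{\|\mathbf f-\mathbf B_\kappa\mathbf x\|_*}{\|\mathbf f\|_*}\ge\frac{\langle\mathbf f,\varphi\rangle}{\|\chi_{\rho'}\varphi\|_{\mathbf D}\|\chi_\rho\varphi\|_{\mathbf D}}\ge\frac1{1+Cc_1}\Big(\frac{2\rho+1}{2\rho'+1}\Big)^{d/2}\ge1-Cc_1 .$$

This exceeds $\frac12$ when $c_1$ is small. ∎

Replacing $\mathbf D$ by the identity gives the same lower bound for Euclidean residuals.

### 3.3. Coarse determinants on the dispersion surface

**Lemma 3.10 (One wavenumber).** Let $kh\le c_0$ and $p<q^{d-1}$. Every trigonometric polynomial $F$ of degree at most $p$ satisfies

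$$\max_{\xi\in\Sigma_k}|F(H\xi)|\ge c(d,p,kH)\,\|F\|_\infty .$$

*Proof.* *Step 1 (Fixed $q$).* We work in the ring of Laurent polynomials in $w=(e^{ih\xi_1},\dots,e^{ih\xi_d})$, which has unique factorisation. The *span* of such a polynomial is the difference between its highest and lowest exponents of $w_1$. Spans add under multiplication.

Regard $\Sigma_k$ as a subset of the unit torus. There it is the zero set of the Laurent polynomial $\hat a-k^2\hat s$. Since $\Sigma_k$ is connected and analytic, some irreducible factor $\sigma$ vanishes on all of it. The zero set of $\sigma$ on the torus is then exactly $\Sigma_k$.

The projection $\Sigma'$ of $\Sigma_k$ to the variables $w'=(w_2,\dots,w_d)$ has non-empty interior, and two points of $\Sigma_k$ lie over each interior point. A non-zero Laurent polynomial cannot vanish on an open subset of a torus. This has two consequences.

- The span of $\sigma$ is at least $2$.
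- The factor $\sigma$ divides every Laurent polynomial $g$ that vanishes on $\Sigma_k$. Otherwise Gauss's lemma gives a non-zero combination $u\sigma+vg$ depending only on $w'$, and this would vanish on $\Sigma'$.

Suppose that $F\not\equiv0$ and that $g(w)=F(H\xi)$ vanishes on $\Sigma_k$. The polynomial $g$ has span at most $2pq$. It is invariant under $w\mapsto\omega w$ for each of the $q^d$ vectors $\omega$ of $q$-th roots of unity. It is therefore divisible by every $\sigma(\omega w)$.

These irreducible polynomials have distinct zero sets on the torus. Indeed, $\Sigma_k$ lies in $|h\xi|\le1$, so no non-trivial translation of the torus preserves it. Their product thus divides $g$, which gives $2q^d\le2pq$, contrary to the hypothesis.

It follows that $\max_{\xi\in\Sigma_k}|F(H\xi)|$ is a norm on a finite-dimensional space. This proves the claim for each fixed $q$.

*Step 2 (Uniformity in $q$).* Put $\beta=kH$. The surface $H\Sigma_k$ is given by $q^2\mu_1(\vartheta/q)=\beta^2$, and tends to the sphere $|\vartheta|=\beta$ as $q\to\infty$. If the constants from Step 1 were not bounded below, compactness would give $F\not\equiv0$ vanishing on this sphere.

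For a unit vector $e\in\mathbb R^{d-1}$, the entire function $t\mapsto F(\beta\sin t,\beta e\cos t)$ would then vanish identically. Taking $t$ imaginary gives

$$F\big(i\sqrt{|v|^2-\beta^2},\,v\big)=0\qquad\text{for all }v\in\mathbb R^{d-1}\text{ with }|v|>\beta .$$

Choose $\vartheta'$ with $F(\cdot,\vartheta')\not\equiv0$, and take $v=\vartheta'+2\pi l$ with $l\in\mathbb Z^{d-1}$ large. By periodicity, a non-zero Laurent polynomial in $e^{i\vartheta_1}$ has infinitely many roots. This is impossible. ∎

The next lemma expresses that $n$ coarse dispersion branches can follow at most $n$ fine ones. It needs no bound on the conditioning of the coarse basis.

**Lemma 3.11 (A band of wavenumbers).** Let $kh\le c_0$, $W_k\ge1$ and $0<\varepsilon<1$. Let $F(\vartheta,z)\not\equiv0$ be a trigonometric polynomial of degree at most $p$ in $\vartheta$, where $p\ge1$, and a polynomial of degree at most $n$ in $z$.

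There is a set $X$ with $|X|_H\le n+\varepsilon W_k$ such that, for every $\xi\in\mathcal K_k\setminus X$, the polynomial $F(\cdot,\mu(\xi))$ is $\Gamma$-regular at $H\xi$ with

$$\Gamma=C\varepsilon^{-4}p^{2d+2}.$$

*Proof.* Let $\mathbb E$ denote the mean over $\vartheta\in\mathbb R^d/2\pi\mathbb Z^d$. The *fibre* over $\vartheta$ is the set of $\xi\in\mathcal K_k$ with $H\xi\equiv\vartheta$. For measurable $g\ge0$,

$$\Big(\frac H{2\pi}\Big)^d\int_{\mathcal K_k}g\,d\xi=\mathbb E\sum_{\xi\text{ in the fibre over }\vartheta}g(\xi).\tag{3.6}$$

*Step 1 (Most fine branches are separated).* Call $\xi$ *isolated* if $|\mu(\xi)-\mu(\xi')|>2\delta$ for all other $\xi'$ in its fibre. The number $\delta$ is chosen below.

Fix $v\in(2\pi/H)\mathbb Z^d$ with $0<|v|\le4k$. On the convex set $\mathcal K_k\cap(\mathcal K_k-v)$, the derivative of $\mu(\xi+v)-\mu(\xi)$ in the direction $v/|v|$ is at least $|v|$. The part of this set on which $|\mu(\xi+v)-\mu(\xi)|\le2\delta$ therefore has volume at most $Ck^{d-1}\delta/|v|$.

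Since $\sum_v|v|^{-1}\le CH(kH)^{d-1}$, the non-isolated points have $|\cdot|_H$-measure at most $C\delta k^{-2}W_k^2$. Choose $\delta=c\,\varepsilon k^2/W_k\le k^2$ so that this is at most $\varepsilon W_k/2$.

*Step 2 (At most $n$ isolated branches are followed).* Call an isolated $\xi$ *free* if $F(H\xi,\cdot)$ has no zero in the complex disc $|z-\mu(\xi)|\le\delta$. Within one fibre these discs are disjoint. For almost every $\vartheta$, the polynomial $F(\vartheta,\cdot)$ has at most $n$ zeros. By (3.6), the isolated points that are not free have measure at most $n$.

*Step 3 (Derivatives on average).* Let $Y(t)\not\equiv0$ be a trigonometric polynomial in one variable, of degree at most $p$. Factorising it as a Laurent polynomial in $e^{it}$, with at most $2p$ roots $w_l$, gives

$$|Y'/Y|^{1/2}\le p^{1/2}+\sum_l|e^{it}-w_l|^{-1/2}.$$

The mean of the right-hand side is at most $Cp$.

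Fix $z\in\mathbb C$ with $F(\cdot,z)\not\equiv0$, which excludes finitely many values. Unless it vanishes identically, $\partial_\vartheta^\alpha F/F$ is a product of $|\alpha|$ quotients $\partial_iY/Y$. Here each $Y$ is a non-zero lower derivative of $F(\cdot,z)$. The arithmetic–geometric mean inequality and Fubini's theorem give

$$\mathbb E\,|\partial_\vartheta^\alpha F/F|^{1/(2|\alpha|)}\le Cp .$$

Consequently

$$G(\vartheta,z)=\sum_{0\ne\alpha\in\{0,\dots,2p\}^d}\Big|\frac{\partial_\vartheta^\alpha F(\vartheta,z)}{F(\vartheta,z)}\Big|^{1/(2|\alpha|)}\qquad\text{satisfies}\qquad\mathbb E\,G(\cdot,z)\le Cp^{d+1}.$$

*Step 4 (Restriction to the dispersion surface).* If $\xi$ is free, then $G(H\xi,\cdot)$ is subharmonic on its disc, being a sum of positive powers of moduli of holomorphic functions. The discs of a fibre are disjoint and lie in a fixed rectangle of area at most $6k^2\delta$. The sub-mean inequality and (3.6) give

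$$\Big(\frac H{2\pi}\Big)^d\int_{\rm free}G(H\xi,\mu(\xi))\,d\xi\le\frac{6k^2\delta}{\pi\delta^2}\,Cp^{d+1}\le C\varepsilon^{-1}p^{d+1}W_k .$$

By Markov's inequality, $G(H\xi,\mu(\xi))\le C\varepsilon^{-2}p^{d+1}$ for all free $\xi$ outside a set of measure $\varepsilon W_k/2$. At these points

$$|\partial^\alpha_\vartheta F|\le\Gamma^{|\alpha|}|F|\qquad\text{for }\alpha\in\{0,\dots,2p\}^d,$$

with $\Gamma=C\varepsilon^{-4}p^{2d+2}$. We may assume $\Gamma\ge2p(p+1)$.

*Step 5 (Higher derivatives).* In each variable, $\prod_{l=-p}^p(\partial-il)F=0$. Thus

$$\partial^{2p+1}F=\sum_{s=1}^{2p+1}e_s\,\partial^{2p+1-s}F,\qquad |e_s|\le(p(p+1))^s/s! .$$

Since $\sum_s|e_s|\Gamma^{-s}\le e^{1/2}-1<1$, induction on $|\alpha|$ extends the bound to every $\alpha$. The three discarded sets have total measure at most $n+\varepsilon W_k$. ∎

### 3.4. Coarse space approximation

We return to the setting of Section 2.3. In this subsection $\|\cdot\|$ denotes $\|\cdot\|_{1,k}$, and constants may also depend on $a_{\max}$ and the shape regularity.

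Let $I_h$ be nodal interpolation. If $|\chi|\le1$ and $|\nabla\chi|\le Ck$, then on each element $K$

$$\|I_h(\chi v)\|_K\le C\|v\|_K\qquad\text{for }v\in V^h .\tag{3.7}$$

To see this, subtract from $\chi$ its value at a point of $K$ and use the inverse inequality.

Put $t_0=\varepsilon kH$ and assume $t_0\ge5$. Let $\varrho_j(x)=k\operatorname{dist}_\infty(x,\Omega_j')$, which varies by at most $1$ on an element. Normalise the functions $(1-\varrho_j)_+$ to a partition of unity $\theta_j$. For $w\in V^h$, the functions $w_j=I_h(\theta_jw)\in V_j$ vanish where $\varrho_j\ge2$. By (3.7),

$$w=\sum_jw_j,\qquad\sum_j\|w_j\|^2\le C\|w\|^2 .\tag{3.8}$$

Almost every point lies in at most $2^d$ cubes. The standard additive Schwarz estimate [21, Chapter 2] then gives

$$c\|w\|^2\le(Pw,w)_{1,k}\le2^d\|w\|^2 .\tag{3.9}$$

**Lemma 3.12 (Exponential approximation).** Let $\mathcal E$ be the span of the eigenfunctions of $a$ on $V^h$ with $\lambda\le(1+\varepsilon/2)^2k^2$. Every $u\in\mathcal E$ satisfies

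$$\inf_{v\in V_0}\|u-v\|\le\eta\|u\|,\qquad\eta=C\sqrt N\,e^{-c\varepsilon^2kH}.$$

*Proof.* Define $\mathcal G$ on $V^h$ by $(\mathcal Gw,v)_{1,k}=k^2(w,v)$, and define $\mathcal G_j$ on $V_j$ in the same way. These operators are self-adjoint, with eigenvalues $k^2/(\lambda+k^2)\in(0,1)$.

*Step 1 (Locality).* We claim that, for every integer $s\ge0$,

$$\|(\mathcal G^s-\mathcal G_j^s)w_j\|\le C\,2^se^{-c_2t_0}\|w_j\| .\tag{3.10}$$

For $|\zeta|=2$ let $g=(\zeta-\mathcal G)^{-1}w_j$ and $g_j=(\zeta-\mathcal G_j)^{-1}w_j$. Then $\|g\|\le\|w_j\|$ and

$$(g,v)_{1,k}-\zeta^{-1}k^2(g,v)=\zeta^{-1}(w_j,v)_{1,k}\qquad\text{for all }v\in V^h .$$

The function $g_j$ is the Galerkin approximation of $g$ in $V_j$. On each element, the form on the left has coercivity constant $\frac12$ and continuity constant $\frac32$.

Let $e(t)$ be the squared norm of $g$ over the elements that meet $\{\varrho_j>t\}$. For $t\ge3$, test with

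$$v_t=I_h\big(\min\{1,(\varrho_j-t)_+\}\,g\big).$$

This function is supported on the elements counted in $e(t)$, where $w_j=0$. It equals $g$ on those counted in $e(t+2)$. By (3.7),

$$\tfrac12e(t+2)\le C\big(e(t)-e(t+2)\big).$$

Iterating gives $e(t)\le Ce^{-ct}\|w_j\|^2$. Since $g-v_{t_0-2}\in V_j$, Céa's lemma yields

$$\|g-g_j\|\le3\|v_{t_0-2}\|\le Ce^{-c_2t_0}\|w_j\| .$$

Multiplying $g-g_j$ by $\zeta^s/(2\pi i)$ and integrating over $|\zeta|=2$ proves (3.10).

*Step 2 (Filtering).* Put

$$\nu_1=\frac1{1+(1+\varepsilon/2)^2}\ge\frac13,\qquad\nu_2=\frac1{1+(1+\varepsilon)^2}\le e^{-\varepsilon/4}\nu_1 .$$

Write $u=\mathcal G^sw$, so that $\|w\|\le\nu_1^{-s}\|u\|$. Let $\Pi_j$ project orthogonally onto the selected eigenfunctions in $V_j$, and set $v=\sum_j\Pi_j\mathcal G_j^sw_j\in V_0$. Then

$$u-v=\sum_j(\mathcal G^s-\mathcal G_j^s)w_j+\sum_j(I-\Pi_j)\mathcal G_j^sw_j .$$

We have $\|(I-\Pi_j)\mathcal G_j^s\|\le\nu_2^s$. With (3.8) and (3.10), this gives

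$$\|u-v\|\le C\sqrt N\big(6^se^{-c_2t_0}+e^{-\varepsilon s/4}\big)\|u\| .$$

Take $s=\lfloor c_2t_0/4\rfloor$. ∎

## 4. Proof of the main results

The lower bounds are trivial when $L<nr$, after decreasing the constants, and when the coarse problem is singular. By Lemma 3.6(i) we may therefore assume that the coarse determinant does not vanish identically.

**Proof of Theorem 3.1.** Lemma 3.10 with $p=nr$ gives $\xi\in\Sigma_k$ with $|F(H\xi)|\ge c(d,nr,kH)\|F\|_\infty$. By (3.4), $F$ is $\Gamma$-regular at $H\xi$, with $\Gamma$ depending only on $d$, $nr$ and $kH$. Apply Proposition 3.9. ∎

**Proof of Theorem 3.2.** Let $F(\vartheta,z)=\det(A_0(\vartheta)-zS_0(\vartheta))$. We first show that the analytic function $\xi\mapsto F(H\xi,\mu(\xi))$ does not vanish identically on $\mathbb R^d$.

If it did, then by periodicity of $F$ in $\vartheta$, all the numbers

$$\mu(\xi+2\pi l/H),\qquad l\in\{0,\dots,q-1\}^d,$$

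would be roots of $F(H\xi,\cdot)$. No two of these analytic functions of $\xi$ coincide, because $\mu$ vanishes exactly on $(2\pi/h)\mathbb Z^d$. For almost every $\xi$ they would thus be $q^d$ distinct roots of a non-zero polynomial of degree at most $n<q^d$. This is impossible.

Hence there is a unit vector $e$ such that $t\mapsto F(Hte,\mu(te))$ has only finitely many zeros in $[0,2k]$. The segment $\{te:0\le t\le2k\}$ meets every $\Sigma_\kappa$ with $\kappa\le k$. So for all but finitely many $\kappa$ there is $\xi\in\Sigma_\kappa$ with $F(H\xi,\kappa^2)\ne0$. Apply (3.4) and Proposition 3.9. ∎

**Proof of Theorem 3.3.** We may assume $W_k>n\ge1$, so that $kH\ge c$. Apply Lemma 3.11 to the same $F(\vartheta,z)$, with $p=nr$. If $\xi\in\mathcal K_k\setminus X$ and $\kappa=\sqrt{\mu(\xi)}>0$, then Proposition 3.9 gives

$$\mathrm{It}(\kappa)>c\,\varepsilon^8(nr)^{-4d-4}L .$$

Every $\xi$ whose wavenumber belongs to the set in (3.1) therefore lies in $X$, and $|X|_H\le n+\varepsilon W_k$. ∎

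**Proof of Theorem 3.4.**

*Step 1 (Dimension).* Put $k'=(1+\varepsilon)k$ and $H'=(1+2\varepsilon)H$. Since $A\ge I$, the min-max principle bounds the contribution of a cube by

$$\#\{l\in\mathbb Z_{>0}^d:\pi|l|\le k'H'\}\le v_d(k'H'/2\pi)^d .$$

Let $n(x)$ be the contribution of the cube $x+[0,H']^d$, and let $\mathcal N$ be the number of global eigenvalues not exceeding $k'^2$. The cubes at $x+H'j$, $j\in\mathbb Z^d$, have disjoint interiors. The min-max principle therefore gives $\sum_jn(x+H'j)\le\mathcal N$. Hence

$$\int_{[0,H)^d}\sum_jn(x+Hj)\,dx=\int_{\mathbb R^d}n(x)\,dx\le H'^d\mathcal N .$$

Some shift thus satisfies $\sum_jn(x+Hj)\le(1+2\varepsilon)^d\mathcal N$.

*Step 2 (Positivity).* Again write $\|\cdot\|=\|\cdot\|_{1,k}$. For $C$ large, (3.2) ensures that $t_0\ge5$ and $\eta\le\varepsilon\gamma(\kappa)/8$. Let

$$U=\{w\in V^h:b_\kappa(w,v)=0\text{ for all }v\in V_0\}.$$

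Split $w\in U$ as $w=w'+w''$, with $w'\in\mathcal E$ and $w''\perp\mathcal E$. Since $\mathcal Bw'\in\mathcal E$, Lemma 3.12 provides $v\in V_0$ such that

$$\|\mathcal Bw'\|^2=b_\kappa(w,\mathcal Bw'-v)\le\eta\|w\|\,\|\mathcal Bw'\| .$$

Thus $\|\mathcal Bw'\|\le\eta\|w\|$ and $\|w'\|\le\varepsilon\|w\|/8$. On $\mathcal E^\perp$ the eigenvalues of $\mathcal B$ are at least $\varepsilon/3$. Therefore

$$b_\kappa(w,w)\ge\Big[\frac\varepsilon3\Big(1-\frac{\varepsilon^2}{64}\Big)-\frac{\varepsilon^2}{64}\Big]\|w\|^2\ge\frac\varepsilon4\|w\|^2\qquad\text{for }w\in U.\tag{4.1}$$

In particular $U\cap V_0=\{0\}$. So $T_0$ is well defined and $\ker T_0=U$.

*Step 3 (Convergence).* For $w,\tilde w\in U$ we have

$$b_\kappa(Tw,\tilde w)=(P\mathcal Bw,\mathcal B\tilde w)_{1,k},$$

so $T$ is self-adjoint on $(U,b_\kappa)$. From (4.1) and $b_\kappa(w,w)\le\|\mathcal Bw\|\,\|w\|$ we get

$$\frac\varepsilon4\,b_\kappa(w,w)\le\|\mathcal Bw\|^2\le\|w\|^2\le\frac4\varepsilon\,b_\kappa(w,w).$$

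Together with (3.9), this bounds the condition number of $T$ by $C\varepsilon^{-2}$. The standard conjugate gradient estimate gives, for $e_m=u-u_m\in U$,

$$b_\kappa(e_m,e_m)^{1/2}\le2(1-c\varepsilon)^m\,b_\kappa(e_0,e_0)^{1/2}.$$

Finally, $b_\kappa(e_0,e_0)=b_\kappa(u,e_0)\le\|\mathbf f\|_*\|e_0\|$. Applying (4.1) to $e_0$ and $e_m$ proves the second inequality in (3.3). The first follows from $\|\mathcal B\|\le1$. ∎

**Proof of Corollary 3.5.**

(1) Apply Theorem 3.3 with $\varepsilon=1/\log k$. Here $nr=k^{o(1)}$ and $L=k^{1-o(1)}$.

(2) Fix $\varepsilon\le\frac12$ with $(1+\varepsilon)^d(1+2\varepsilon)^d<\theta$, and use Definition 2.4 with $y=0$. On the block the method is periodic of range $2$, and $n\le\theta W_k$ for large $k$. Since $N\le Ck^d$, condition (3.2) holds for large $k$ whenever $\gamma(\kappa)\ge k^{-d-1}$. For these $\kappa$, (3.3) bounds $\mathrm{It}(\kappa)$.

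If $\gamma(\kappa)<k^{-d-1}$, then $\kappa^2$ lies within $3k^{1-d}$ of an eigenvalue $\lambda\le2k^2$. There are at most $Ck^d$ such eigenvalues, so these values of $\kappa^2$ fill a set of length at most $Ck$. Along a ray we have $\partial_t\mu(te)\ge t$, and hence $t^{d-1}dt\le(2k)^{d-2}d\mu$. In polar coordinates, the exceptional proportion is therefore $O(1/k)$.

(3) This is classical substructuring. Exclude the finitely many $\kappa$ at which the global problem, or the Dirichlet problem on one cube $\Omega_j'$, is singular. Let $V_0$ consist of the functions that solve the discrete homogeneous Helmholtz equation inside every cube. It has one basis function per interface node, so

$$n=q^d-(q-1)^d\le dq^{d-1},$$

and its range is $1$. The space $V^h$ is the $b_\kappa$-orthogonal direct sum of $V_0$ and the interior spaces. One coarse step and one local step therefore give the exact solution. If $kh$ is bounded below, then $q=O(kH)$ and $n=O(W_k/(kH))$. ∎

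The last construction also shows that the hypothesis of Theorem 3.1 is sharp up to the factor $d$ when $r=1$. The choice $V_0=V^h$ shows that the hypothesis of Theorem 3.2 is sharp.

## 5. Consequences for GenEO coarse spaces

**Which results apply.** On a uniform decomposition of a homogeneous block, a fixed spectral threshold produces a periodic coarse space. Theorem 3.1 then applies to $\Delta$-GenEO, $\Delta_k$-GenEO and $H_k$-GenEO alike, whenever $nr<(H/h)^{d-1}$. Only the range of $\mathbf B_0$ enters this hypothesis. A larger fixed range for the other local matrices changes only the constants in the proofs.

Theorems 3.2 and 3.3 apply to $\Delta$-GenEO. They apply to $\Delta_k$-GenEO when the space is computed once and reused at other wavenumbers. They do not cover a space that is recomputed at every wavenumber.

**Consistency with the sufficient conditions.** The local problem in [1] is $a_{\Omega_i}(p,v)=\lambda(\Xi_ip,\Xi_iv)_{1,k,\Omega_i}$, where $\Xi_i$ is a partition of unity operator. Every non-zero function with $\Xi_iv=v$ has Rayleigh quotient below $1$. By the min-max principle, a threshold $\tau\ge1$ selects at least as many eigenfunctions as there are nodes of weight one. With minimal overlap this is about $(H/h)^d$. The convergence theorem of [1] thus concerns much larger spaces than Theorem 3.1 does.

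**Coarse spaces used in practice.** In the two-dimensional homogeneous tables of [1], the average number of coarse functions per subdomain is always below $H/h$. This is the size range of Theorem 3.1. Those tests use alternating mesh diagonals and at most twelve subdomains per direction, so the theorem makes no quantitative prediction for them. The weak scaling observed along a waveguide in [22] is also compatible with our results, which require the block to grow in every direction.

**The threshold one half.** With Dirichlet conditions and $\Xi_i=I$, the eigenproblem of [1] has the eigenfunctions of Definition 2.4, with eigenvalues $\lambda/(\lambda+k^2)$. Our cut-off then corresponds to $\tau$ slightly above $\frac12$. This is in line with the improvement between $\tau=0.5$ and $\tau=0.6$ reported in [1]. Theorem 3.4 does not, however, cover the minimal overlap used there.

## 6. Conclusion and discussion

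For translation-invariant methods on a homogeneous block, the limitation of wavenumber-independent SPD coarse spaces cannot be removed by better local solvers or Krylov methods. Bounded iteration counts for arbitrarily many subdomains require a coarse problem of interface size if it has bounded range and may depend on the wavenumber. If it may not, they require one of full size, apart from finitely many wavenumbers.

In the regime of Corollary 3.5, a single SPD space can nevertheless serve almost the whole band of wavenumbers. The dimension needed for this is asymptotically the Weyl number.

Several restrictions remain. The lower bounds are worst-case in the data and use periodicity in an essential way. The constants in Theorems 3.1 and 3.2 are not explicit, and the exponent $4d+4$ in Theorem 3.3 has not been optimised. The constants in Theorem 3.4 depend on the coefficient contrast. We do not know whether a non-periodic coarse space can go below the Weyl number, or whether $\Delta_k$-GenEO can do so when recomputed at each wavenumber.
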